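# Nonnegative Least Squares and Linear Programming in Conjugate Gradient Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In exact arithmetic, the conjugate gradient method solves a least-squares problem in $d$ unknowns with $O(d)$ matrix-vector products and $O(d^2)$ further operations. We prove that the same cost suffices for the Nonnegative Least Squares (NNLS) problem, up to logarithmic factors in the dimension, the scale of the instance and the accuracy. The result extends to linear and convex quadratic programs, with $d$ counting variables and constraints. Sparse instances are thus solved in a nearly quadratic number of arithmetic operations, without fast matrix multiplication. Earlier bounds were $d^{\omega}$ with fast matrix multiplication and $d^{2.5}$ without it. For a dense matrix with polynomially many right-hand sides, we obtain a cost of $d^{2+\eta}$ per right-hand side, for any $\eta>0$. The analysis rests on a new result about interior point methods: the duality gap can be reduced by a constant factor using $\tilde O(\sqrt d)$ linear systems that all have the *same* matrix, and $\tilde O(d^2)$ other operations.

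## 1 Introduction

Requiring the coefficients of a least-squares fit to be nonnegative leads to the following problem.

**Definition 1 (NNLS).** For $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, find a vector $x_{opt}$ that minimizes $\|Ax-b\|_2^2$ over all $x\ge0$.

In text analysis and imaging, the matrix $A$ is usually sparse or has a fast transform. In nonnegative matrix factorization, one matrix is used with a large number of vectors $b$. In both situations products with $A$ are cheap, individually or in batches. Without the constraint, conjugate gradients exploit this fully: $O(d)$ products suffice, however ill-conditioned $A$ is.

Boutsidis and Drineas [2] reduced NNLS to a problem with few rows by a random projection, and passed that problem to a standard solver. They observed that the projection makes sparse inputs dense, and they proposed multiple right-hand sides as future work. Better projections have since been found, but the cost of the final solve has remained. With fast matrix multiplication it is at least $d^\omega$ per right-hand side, where $\omega$ is the matrix multiplication exponent. An interior point method that solves each Newton system by conjugate gradients needs about $d^{1.5}$ products.

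This paper shows that the constraint costs only logarithmic factors over conjugate gradients. We count exact arithmetic operations, comparisons and square roots at unit cost. This is the model in which conjugate gradients terminate in $d$ steps, and we make no claim about bit complexity.

**Theorem 1.** *Let $\delta>0$, and let $\rho>0$ satisfy $\|x_{opt}\|_\infty\le\rho$ for some minimizer. Put*
$$\ell=\log\big(2+d(\rho\|A\|_2+\|b\|_2)^2/\delta\big).$$
*The KrylovNNLS algorithm of Section 3 returns $\tilde x\ge0$ with*
$$\|A\tilde x-b\|_2^2\le\min_{x\ge0}\|Ax-b\|_2^2+\delta. \tag{1}$$
*The output is always correct. In expectation, the algorithm uses $\tilde O(d\ell)$ products with $A$ and $A^T$, and $\tilde O(d^2\ell)$ further operations.*

For a matrix with $\operatorname{nnz}(A)$ nonzero entries, the total is $\tilde O(d\cdot\operatorname{nnz}(A)\cdot\ell)$. The algorithm needs only $A^Tb$ and products with $A^TA$. With that access, $\Omega(d)$ products are necessary for polynomial accuracy even without constraints [3]. The method also gives the following bounds.

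**Theorem 2.**

*(i) (Tall sparse matrices.) If each row of $A$ has at most $\zeta$ nonzero entries, then (1) can be achieved with probability $0.9$ in $\tilde O(\operatorname{nnz}(A)\ell+\zeta d^2\ell^2)$ operations.*

*(ii) (Many right-hand sides.) For every $\eta>0$ there is a constant $c$ with the following property. For any $A$ and any $R\ge d^c$ right-hand sides, (1) can be achieved for all of them in an expected $R\cdot\tilde O(nd^\eta+d^{2+\eta}\ell)$ operations. Here $\ell$ is the largest of the $R$ individual values.*

*(iii) (Linear and quadratic programs.) Consider the program*
$$\min\{\tfrac12x^TQx+c^Tx:\ Ax\ge b,\ x\ge0\},$$
*where $Q$ is symmetric positive semidefinite, possibly zero. Let $\rho\ge1$ bound the absolute values of the data and of some primal-dual optimal pair. One can find $x\ge0$ with $Ax\ge b-\delta\mathbf 1$ and objective value at most $\delta$ above the optimum. The expected number of operations is*
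$$\tilde O\big((n+d)(n+d+\operatorname{nnz}(A)+\operatorname{nnz}(Q))\log(2+\rho/\delta)\big).$$

The smallest announced bound on $\omega$ is $9/4$ [22]. For sparse NNLS and sparse linear programs, the exponent therefore drops from $9/4$ to $2$. Among methods that avoid fast matrix multiplication, it drops from $5/2$ to $2$. Only part (ii) uses fast matrix multiplication.

Section 2 fixes notation and discusses earlier work. Section 3 describes the algorithm, proves Theorem 1 and counts operations. Section 4 proves Theorem 2.

## 2 Background and related work

We write $[N]=\{1,\dots,N\}$, $A_{(i)}$ for the $i$-th row of $A$, and $\mathbf 1$ for the all-ones vector. Vector inequalities hold entrywise, and logarithms are base two. The notation $\tilde O$ hides factors polylogarithmic in the dimensions and, in Theorem 2(i), in $\ell$. For NNLS we assume that zero rows and columns of $A$ have been deleted.

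A square matrix $M$, not necessarily symmetric, is *monotone* if $x^TMx\ge0$ for all $x$. The linear complementarity problem $\mathrm{LCP}(M,q)$ asks for
$$x\ge0,\qquad s=Mx+q\ge0,\qquad x^Ts=0.$$
A pair satisfying the first two conditions is *feasible*, and $x^Ts$ is its *gap*. The optimality conditions of NNLS form a monotone LCP with $M=2A^TA$ and $q=-2A^Tb$.

The proof of Theorem 1 uses two classical results.

**Fact 1 (central path [15]).** *If a monotone LCP has a strictly positive feasible pair, then for every $\nu>0$ it has a feasible pair with $x_is_i=\nu$ for all $i$.*

**Fact 2 (Toeplitz-like systems [1, 21], see [23, Chapter 5]).** *Let $Z$ be the $N\times N$ down-shift matrix. Suppose an invertible real matrix $T$ is given by $X,Y\in\mathbb R^{N\times a}$ with $T-ZTZ^T=XY^T$. After $O(a^2N\log^3N)$ operations, each linear system in $T$ can be solved in $O(aN\log^2N)$ operations.*

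### 2.1 Krylov and sketching algorithms for unconstrained problems

Conjugate gradients are due to Hestenes and Stiefel [11]. Eberly, Giesbrecht, Giorgi, Storjohann and Villard [7, 8] showed that a block Krylov factorization, computed once, makes later solves with the same matrix much cheaper. Lemma 3 below is their method, with a different choice of projections that allows a short proof.

Peng and Vempala [24] used block Krylov methods to solve sparse linear systems faster than matrix multiplication in bit complexity. Ghadiri, Peng and Vempala [10] carried this over to $\ell_p$ regression for $1<p<\infty$, a range that excludes linear programming. For $n\gg d$, the number of rows can be reduced by sparse projections, also with multiple right-hand sides [4], or by row sampling [5].

### 2.2 Algorithms for NNLS and linear programming

The classical NNLS solver is the active set method of Lawson and Hanson [17]. The best worst-case bounds at high accuracy come from interior point methods [15]. These solve about $\sqrt d$ Newton systems to halve the gap, and the matrix changes at every step.

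Cohen, Lee and Song [6] maintain a dense inverse under these changes, and Lee, Song and Zhang [19] extend the approach to convex objectives. A recent preprint [28] reaches matrix multiplication time for linear programs. Like our algorithm, it is stated in exact arithmetic and has a mirror descent component of nearly quadratic cost. All of these methods invert a dense matrix. A Krylov factorization avoids that inversion, but no comparably cheap way of updating it is known. Our contribution is to remove the need for updates.

Lemmas 1 and 2 draw on several earlier ideas:

- The outer iteration is a Bregman proximal point method [9].
- Doubling a scale and restarting is familiar from unconstrained online learning [26].
- The inner iteration applies Tseng's forward-backward-forward correction [27] at several rates, in the spirit of sliding methods [16].
- Karmarkar, O'Carroll and Sidford [13, 14] save products in matrix games by learning a low-rank part of the matrix and treating it separately, and they use proximal terms at several time scales.

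Here we must bound the remaining arithmetic as well as the number of products.

## 3 A Krylov Type Algorithm for the NNLS problem

The algorithm works in phases, each of which multiplies the gap by at most $3/4$. A phase factors one matrix and uses it to define an auxiliary LCP. That LCP has bounded operator norm and needs to be solved only to constant accuracy in each coordinate. The argument applies to every monotone LCP.

**Theorem 3.** *Let $M\in\mathbb R^{d\times d}$ be monotone, and suppose $\mathrm{LCP}(M,q)$ has a solution $x^*$ with $\|x^*\|_\infty\le\rho$. Put $\sigma=\|\rho M\mathbf 1+q\|_\infty$. In $O(\log(2+d\rho\sigma/\delta))$ phases one can compute $x\ge0$ with*
$$Mx+q\ge-\frac{2\delta}{\rho}\mathbf 1,\qquad x^T(Mx+q)\le\delta,\qquad (x-x^*)^T(Mx+q)\le\delta. \tag{2}$$
*In expectation, each phase uses $\tilde O(d)$ products with $M$ and $M^T$, and $\tilde O(d^2)$ further operations.*

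### 3.1 The KrylovNNLS Algorithm

**The starting point.** If $\sigma=0$, then $\rho\mathbf 1$ solves the problem. Otherwise put $r=\sigma\mathbf 1-\rho M\mathbf 1-q$, so that $0\le r\le2\sigma\mathbf 1$. Following a standard construction, add one variable $\theta$ with slack $\tau$:
$$s=Mx+\theta r+q,\qquad \tau=\rho\sigma+r^T(\rho\mathbf 1-x). \tag{3}$$
Write this as $\bar s=\bar M\bar x+\bar q$, where $\bar x=(x,\theta)$ and $\bar s=(s,\tau)$ have dimension $N=d+1$. The added part of $\bar M$ is skew-symmetric, so $\bar M$ is monotone.

Call a strictly positive feasible pair *centered* if $\bar x_i\bar s_i\ge\bar x^T\bar s/(256N)$ for all $i$. At $\bar x=(\rho\mathbf 1,1)$ every product $\bar x_i\bar s_i$ equals $\rho\sigma$, so this pair is centered.

**The auxiliary problem.** Given a centered pair, set
$$\mu=\frac{\bar x^T\bar s}{256N},\qquad D=\operatorname{diag}\big(\sqrt{\bar x_i/\bar s_i}\big).$$
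Rescale variables by $D^{-1}/\sqrt\mu$ and slacks by $D/\sqrt\mu$. The LCP now has the monotone matrix $\hat M=D\bar MD$ and the vector $\hat q=D\bar q/\sqrt\mu$. The current pair becomes $(v,v)$, where
$$v\ge\mathbf 1,\qquad\|v\|_2^2=256N. \tag{4}$$

Let $G=(I+\hat M)^{-1}$, and for $p\in\mathbb R^N$ define
$$X(p)=G(p-\hat q),\qquad S(p)=p-X(p),\qquad g(p)=X(p)^TS(p).$$
Then $S(p)=\hat MX(p)+\hat q$. In other words, we parametrize a pair by its sum. For $z=(\pi,\alpha,\beta)\in\mathbb R^{3N}$, put $p=16\cdot\mathbf 1+\pi$ and define the affine map
$$\mathcal F(z)=\big(\nabla g(p)-G^T\alpha-(I-G)^T\beta,\ \ X(p),\ \ S(p)\big), \tag{5}$$
where $\nabla g(p)=G^TS(p)+(I-G)^TX(p)$. This map expresses the optimality conditions for minimizing $g$ subject to $X(p)\ge0$, $S(p)\ge0$ and $p\ge16\cdot\mathbf 1$.

> **Algorithm 1: KrylovNNLS**
>
> **Input:** $A$, $b$, $\rho$, $\delta$. **Output:** a nonnegative vector $\tilde x$.
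>
> 1. Let $M=2A^TA$, kept as an operator, and $q=-2A^Tb$. Set up (3) and its centered starting pair.
> 2. While $\bar x^T\bar s>\delta$, perform a phase:
>    - (a) Rescale the current pair to $(v,v)$.
>    - (b) Prepare solvers for $I+\hat M$ and its transpose (Lemma 3).
>    - (c) Run CappedProx (Algorithm 2) on $\mathcal F/2$ with $\epsilon=1/16$, obtaining $(\pi,\alpha,\beta)$. Let $p=16\cdot\mathbf 1+\pi$.
>    - (d) Move to $\frac12(v+X(p),\,v+S(p))$ and undo the scaling.
> 3. Return the first $d$ coordinates of $\bar x$.

For Theorem 3, the same algorithm is run with the given $M$ and $q$.

### 3.2 The proof of Theorem 1

#### 3.2.1 A result on complementarity problems of bounded norm

In this subsection $N$ is an arbitrary dimension and $F(z)=Hz+h$, where $H\in\mathbb R^{N\times N}$ is monotone and $\|H\|_2\le1$. We access $H$ through products with $H$ and $H^T$.

The points we seek have $\ell_1$ norm about $N$, so few of their coordinates can be large. We will store the rows and columns of $H$ for coordinates that grow beyond about $\sqrt N$, and update their contributions more often. The difficulty is that the set of large coordinates may keep changing. A reset rule will ensure that only $\tilde O(\sqrt N)$ coordinates *ever* become large.

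Let $k_0=\max\{2,\lceil\frac12\log N\rceil\}$ and $w_0=2^{k_0}=\Theta(\sqrt N)$. Each coordinate $j\in[N]$ has an integer *level* $k_j\ge k_0$ and a *cap* $w_j=2^{k_j}$. Define
$$\varphi_j(t)=\sum_{i=0}^{k_j-1}2^i\min\{1,\max\{0,t-i\}\}.$$
This function vanishes for $t\le0$, interpolates $2^t-1$ at $t=0,1,\dots,k_j$, and is constant afterwards. It is nondecreasing and $w_j$-Lipschitz, with values in $[0,w_j]$. Writing $\varphi(y)=(\varphi_j(y_j))_j$, we therefore have
$$(y-y')^T(\varphi(y)-\varphi(y'))\ge\sum_j\frac{(\varphi_j(y_j)-\varphi_j(y'_j))^2}{w_j}. \tag{6}$$
We also use the quantities
$$\kappa=\max_jk_j,\qquad V=\sum_j(w_j-w_0),\qquad\Lambda=\sum_jw_j+\|h\|_1 .$$
Note that $2^\kappa\le V+w_0$, and that $\|F(z)\|_2\le\Lambda$ whenever $0\le z\le w$.

The first lemma computes one implicit step.

**Lemma 1.** *Fix $y\in\mathbb R^N$. For each $\lambda\in[0,1/w_0]$, the equation $z=\varphi(y-\lambda F(z))$ has a unique solution $z(\lambda)$. The map $y(\lambda)=y-\lambda F(z(\lambda))$ is $2\Lambda^2$-Lipschitz in the Euclidean norm.*

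*Suppose that row $j$ and column $j$ of $H$ are stored whenever $k_j>k_0$. Then one can compute $\tilde z$ with*
$$0\le\tilde z\le w,\qquad\|\tilde z-z(\lambda)\|_2\le\frac1{4\Lambda^2},$$
*using $O(\kappa\log\Lambda)$ products with $H$ and $O(\kappa^2N(1+V/w_0)\log\Lambda)$ further operations.*

*Proof.* A solution exists by Brouwer's theorem on the box $[0,w]$. Let $z,z'$ be solutions for $\lambda,\lambda'$. Put $\Delta z=z-z'$, and let $\Delta y$ be the difference of the corresponding arguments of $\varphi$. Then
$$\Delta y=-\lambda H\Delta z-(\lambda-\lambda')F(z').$$
By (6) and monotonicity,
$$\|\Delta z\|_2^2/\Lambda\le\Delta z^T\Delta y\le|\lambda-\lambda'|\,\Lambda\|\Delta z\|_2 .$$
Hence $\|\Delta z\|_2\le\Lambda^2|\lambda-\lambda'|$ and $\|\Delta y\|_2\le2\Lambda^2|\lambda-\lambda'|$. This proves uniqueness and the Lipschitz bound.

*Splitting the matrix.* For $k_0\le k\le\kappa$, let $H_k$ retain the entries $H_{ij}$ with $\max\{k_i,k_j\}=k$ and be zero elsewhere. Then $H=\sum_kH_k$. Each $H_k$ is a difference of two zero-padded principal submatrices of $H$, so $\|H_k\|_2\le2$.

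A product with $H_{k_0}$ costs one product with $H$. For $k>k_0$, at most $2V/2^k$ coordinates have level $k$. A product with $H_k$ then costs $O(NV/2^k)$ operations, using the stored rows and columns.

Let $W=\operatorname{diag}(w)$ and $\langle a,a'\rangle_W=a^TW^{-1}a'$, with associated norm $\|\cdot\|_W$. Put $K_k=\lambda WH_k$. The operator norm of $K_k$ in this geometry is
$$\lambda\|W^{1/2}H_kW^{1/2}\|_2\le2^{k+1-k_0}.$$
Set
$$L=\kappa-k_0+1,\qquad\gamma=2^{k_0-\kappa-1},\qquad m_k=2^{\kappa-k}.$$
Then every $\gamma m_kK_k$ has operator norm at most one.

*One run.* A run starts from a point $z^0$ and makes $T=2L/\gamma$ steps. This number is divisible by every $m_k$. Level $k$ divides the steps into consecutive blocks of length $m_k$, and keeps an anchor $a_k$, initially $z^0$. Step $i$ finds $y^i$ and $z^i=\varphi(y^i)$ such that
$$\gamma\Big(W(y^i-y+\lambda h)+\sum_kK_ka_k\Big)+\sum_k\frac{z^i-a_k}{m_k}=0. \tag{7}$$
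These are $N$ separate scalar equations. The left side of each is an increasing piecewise linear bijection of $\mathbb R$ with $O(\kappa)$ pieces, so it can be solved exactly in $O(\kappa)$ operations.

At the end of a level-$k$ block whose iterates have average $\bar z$, update
$$a_k\leftarrow\bar z-\gamma m_kK_k(\bar z-a_k),$$
and recompute $K_ka_k$. The run returns the average of all $T$ iterates, which lies in $[0,w]$.

*A run halves the error.* Write $z^*=z(\lambda)$ and $e^i=W(y^i-y+\lambda F(z^i))$. Since $y(\lambda)-y+\lambda F(z^*)=0$, inequality (6) and monotonicity give
$$\langle e^i,z^i-z^*\rangle_W\ge\|z^i-z^*\|_W^2. \tag{8}$$
With the anchors in force at step $i$, define $a_k^i=z^i-\gamma m_kK_k(z^i-a_k)$. Equation (7) says that
$$\gamma e^i=\sum_k\frac{a_k-a_k^i}{m_k}. \tag{9}$$
Since $\|a_k^i-z^i\|_W\le\|a_k-z^i\|_W$, we have
$$\begin{aligned}2\langle a_k-a_k^i,z^i-z^*\rangle_W&=\|a_k-z^*\|_W^2-\|a_k^i-z^*\|_W^2-\|a_k-z^i\|_W^2+\|a_k^i-z^i\|_W^2\\&\le\|a_k-z^*\|_W^2-\|a_k^i-z^*\|_W^2.\end{aligned}$$
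Average this over a level-$k$ block. The new anchor is the average of the $a_k^i$. By convexity, the averaged right side is at most the decrease of $\|a_k-z^*\|_W^2$ at the update.

These decreases telescope at each level. Summing over levels and using (8) and (9), we obtain
$$2\gamma\sum_{i=1}^T\|z^i-z^*\|_W^2\le L\|z^0-z^*\|_W^2.$$
As $T=2L/\gamma$, the returned point is within $\frac12\|z^0-z^*\|_W$ of $z^*$. We have $\|z^*\|_W\le\sqrt\Lambda$ and $\|\cdot\|_2\le\sqrt\Lambda\,\|\cdot\|_W$. Starting from zero, $O(\log\Lambda)$ successive runs therefore reach the stated accuracy.

*Cost of a run.* There are $T=4L\,2^{\kappa-k_0}\le4L(1+V/w_0)$ steps, each costing $O(\kappa N)$ apart from the anchor updates. Level $k$ has $4L\,2^{k-k_0}$ blocks, with $O(1)$ products with $H_k$ per block. So level $k_0$ uses $O(L)$ products with $H$, and each higher level uses $O(LNV/w_0)$ operations. Adding these costs proves the lemma. $\diamond$

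> **Algorithm 2: CappedProx**
>
> **Input:** $F(z)=Hz+h$ and $\epsilon\in(0,1]$. **Output:** a vector $\bar z\ge0$.
>
> 1. Set $y=0$, $t=0$, and $k_j=k_0$ for all $j$.
> 2. While $t<\kappa^2/\epsilon$, for the current value of $\kappa$, perform an iteration:
>    - (a) For a trial step $\lambda$, let $\tilde z$ be given by Lemma 1, and put $\tilde y=y-\lambda F(\tilde z)$ and $\chi(\lambda)=\max_j(\tilde y_j-k_j)$. Accept $\lambda=1/w_0$ if $\chi(\lambda)\le1$. Otherwise bisect $[0,1/w_0]$ until a trial has $0\le\chi(\lambda)\le1$, and accept that trial.
>    - (b) Set $y\leftarrow\tilde y$ and $t\leftarrow t+\lambda$.
>    - (c) *Promote* each $j$ with $y_j\ge k_j$: reset $y_j$ to $0$, increase $k_j$ by one, and store row $j$ and column $j$ of $H$.
> 3. Return $\bar z=\frac1t\sum\lambda\tilde z$, where the sum is over accepted steps.

**Lemma 2.** *Let $C\ge1$ and $\epsilon\in(0,1]$ be constants. Suppose some $u\ge0$ satisfies*
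$$F(u)\ge0,\qquad\max\{\|u\|_1,\ \|F(u)\|_1,\ u^TF(u)\}\le CN.$$
*Then CappedProx returns $\bar z\ge0$ with*
$$F(\bar z)\ge-\epsilon\mathbf 1,\qquad\bar z^TF(\bar z)\le1.$$
*It is deterministic, and uses $O(\sqrt N\log^5N)$ products with $H$ and $H^T$ and $O(N^2\log^8N)$ further operations.*

*Proof.* *The bisection ends quickly.* Each iteration begins with $y_j<k_j$ for all $j$, so $\chi(0)<0$. The bisection maintains an interval with $\chi<0$ at its left end and $\chi>1$ at its right end. By Lemma 1, $\chi$ is within $1/4$ of a $2\Lambda^2$-Lipschitz function. Such an interval must have length greater than $1/(4\Lambda^2)$. So there are $O(\log\Lambda)$ trials.

*Two inequalities.* Consider the convex, nonnegative potential
$$\Phi(y)=\sum_j\int_{-\infty}^{y_j}\varphi_j .$$
It is initially zero. For an accepted step, Lemma 1 gives $\|\varphi(\tilde y)-\tilde z\|_2\le(\Lambda+1)/(4\Lambda^2)\le1/\Lambda$. By convexity,
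$$\Phi(\tilde y)-\Phi(y)\le\varphi(\tilde y)^T(\tilde y-y)=-\lambda\,\varphi(\tilde y)^TF(\tilde z)\le-\lambda\,\tilde z^TF(\tilde z)+\lambda .$$
A promotion from level $k$ increases $V$ by $2^k$. It resets one term of $\Phi$ to zero, and that term was at least
$$\int_{k-1}^k\varphi_j=3\cdot2^{k-2}-1\ge2^{k-1}.$$
Thus promotions do not increase $\Phi+V/2$. Summing over the steps accepted so far, we find that after every iteration
$$\sum\lambda\,\tilde z^TF(\tilde z)\le t-V/2. \tag{10}$$

Next, $-\sum\lambda F_j(\tilde z)$ equals the current $y_j$ plus the values discarded at the resets of coordinate $j$. These are at most $k_j$ numbers. Each is at most the current $k_j$, because accepted steps have $\chi\le1$. Therefore
$$\sum\lambda F(\tilde z)\ge-\kappa^2\mathbf 1. \tag{11}$$

*The caps stay small.* By monotonicity and $\tilde z\ge0$,
$$(\tilde z-u)^TF(\tilde z)\ge(\tilde z-u)^TF(u)\ge-CN.$$
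Together with (11) and $u\ge0$, this gives $\sum\lambda\,\tilde z^TF(\tilde z)\ge-CN(t+\kappa^2)$. Comparing with (10),
$$V/2\le t+CN(t+\kappa^2).$$
The stopping rule ensures $t\le\kappa^2/\epsilon+1$, so $V=O(N\kappa^2)$. Since $2^\kappa\le V+w_0$, it follows that throughout the algorithm
$$\kappa=O(\log N),\qquad t=O(\log^2N),\qquad V=O(N\log^2N).$$
Also $\|h\|_2\le\|F(u)\|_2+\|u\|_2\le2CN$, so $\log\Lambda=O(\log N)$.

*Cost and output.* There are at most $V/w_0$ promotions, each needing two products. At most $tw_0$ iterations accept the full step $1/w_0$, and every other iteration causes a promotion. The algorithm therefore stops after $O(\sqrt N\log^2N)$ iterations.

Each iteration calls Lemma 1 $O(\log N)$ times. A call costs $O(\log^2N)$ products and $O(N^{3/2}\log^5N)$ operations. This gives the stated totals.

At termination, (11) gives $F(\bar z)\ge-(\kappa^2/t)\mathbf 1\ge-\epsilon\mathbf 1$. The function $z\mapsto z^TF(z)$ is convex, so (10) gives $\bar z^TF(\bar z)\le1$. $\diamond$

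#### 3.2.2 A result on repeated linear systems

The next lemma adapts [7, 8]. The right-hand sides may depend on earlier answers.

**Lemma 3.** *Let $B\in\mathbb R^{N\times N}$ satisfy $x^TBx>0$ for all $x\ne0$. Any sequence of systems in $B$ can be solved exactly with $O(\sqrt N)$ products with $B$ and $O(N^{3/2}\log^2N)$ operations per system. In addition there is an expected total setup cost of $O(N)$ products and $O(N^2\log^3N)$ operations.*

*Proof.* Pad $B$ with an identity block so that $N=m^2$, and split vectors into $m$ blocks of length $m$. Let $E_i$ be the $i$-th block column of the identity. For scalars $\xi_1,\dots,\xi_{m-1}$, let $P$ be the block shift given by $(Py)_1=0$ and $(Py)_{i+1}=\xi_iy_i$. Define
$$\mathcal K=[E_1,\ (PB)E_1,\ \dots,\ (PB)^{m-1}E_1],$$
$$\mathcal L=[E_m,\ (P^TB^T)E_m,\ \dots,\ (P^TB^T)^{m-1}E_m].$$

We claim that $\det\mathcal K$ is a nonzero polynomial in $\xi$. Let $B_k$ and $P_k$ be the leading $k\times k$ block submatrices. Let $\mathcal K_k$ be the square Krylov matrix built from them in the same way. We use induction on $k$, starting from $\mathcal K_1=I$.

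Write $\mathcal K_k=[E_1,\ P_kB_kY]$, where $Y$ consists of the first $k-1$ block columns of $\mathcal K_k$. Let $B_k'$ consist of the first $k-1$ block rows of $B_k$. Then
$$\det\mathcal K_k=(\xi_1\cdots\xi_{k-1})^m\det(B_k'Y).$$
At $\xi_{k-1}=0$, the matrix $Y$ is $\mathcal K_{k-1}$ with a zero block row appended. So $B_k'Y=B_{k-1}\mathcal K_{k-1}$ there. The hypothesis makes $B_{k-1}$ invertible, and hence $\det(B_k'Y)$ is a nonzero polynomial. This proves the claim. Reversing the order of the blocks proves it for $\mathcal L$.

The polynomial $\det\mathcal K\det\mathcal L$ has degree at most $m^3$. Draw the $\xi_i$ independently and uniformly from $[2m^3]$. By the Schwartz–Zippel lemma, both matrices are invertible with probability at least $1/2$. In that case
$$B^{-1}=\mathcal K\,\mathcal H^{-1}\mathcal L^T,\qquad\text{where }\ \mathcal H=\mathcal L^TB\mathcal K=\big(E_m^TB(PB)^{i+j}E_1\big)_{0\le i,j<m}.$$

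The block Hankel matrix $\mathcal H$ has $2m-1$ distinct blocks. Computing them takes $O(m^2)$ products with $B$ and $O(N^2)$ operations. Row and column permutations turn $\mathcal H$ into an $m\times m$ array $T$ of Toeplitz matrices. The matrix $T-ZTZ^T$ is supported on $m$ rows and $m$ columns, so Fact 2 applies with $a=2m$.

A product with $\mathcal L^T$, or with $\mathcal K$ by Horner's rule, takes $O(m)$ products with $B$ and $O(mN)$ operations. This gives the cost per system.

Finally, check each answer with one product. Draw $\xi$ again if a check fails, a division by zero occurs, or the operation bound is exceeded. A good draw works for every right-hand side, so the expected number of draws is at most two. $\diamond$

#### 3.2.3 Completing the proof

**Lemma 4.** *In every phase, $\mathcal F/2$ satisfies the hypotheses of Lemma 2 in dimension $3N$, with an absolute constant $C$. The phase produces a centered pair whose gap is at most $3/4$ of the previous gap.*

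*Proof.* For $a\in\mathbb R^N$, put $a'=Ga$ and $a''=(I-G)a=\hat Ma'$. Then $a'+a''=a$ and $a'^Ta''\ge0$. Consequently
$$\|a'\|_2^2+\|a''\|_2^2\le\|a\|_2^2,\qquad 0\le a^T(\nabla^2g)a=2a'^Ta''\le\|a\|_2^2 .$$
So $g$ is convex and $\|\nabla^2g\|_2\le1$. The matrix $J$ obtained by stacking $G$ on $I-G$ has $\|J\|_2\le1$. The linear part of $\mathcal F$ is
$$\begin{pmatrix}\nabla^2g&-J^T\\J&0\end{pmatrix},$$
which is monotone and has norm at most $2$.

By Fact 1, the scaled LCP has a feasible pair $(x^c,s^c)$ with $x_i^cs_i^c=64$ for all $i$. Its sum $p^c=x^c+s^c$ satisfies $p^c\ge16\cdot\mathbf 1$. Monotonicity gives $(v-x^c)^T(v-s^c)\ge0$, and so by (4)
$$\|p^c\|_1\le v^Tp^c\le256N+64N=320N.$$
Take $\pi^c=p^c-16\cdot\mathbf 1$ and $u=(\pi^c,s^c,x^c)\ge0$. Then $\mathcal F(u)=(0,x^c,s^c)\ge0$, and
$$\|u\|_1\le640N,\qquad\|\mathcal F(u)\|_1\le320N,\qquad u^T\mathcal F(u)=128N .$$
This proves the first assertion.

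By Lemma 2, step 2(c) returns $z=(\pi,\alpha,\beta)\ge0$ with $\mathcal F(z)\ge-\frac18\mathbf 1$ and $z^T\mathcal F(z)\le2$. The function $\psi=g-\alpha^TX-\beta^TS$ is convex. Its gradient at $p$ is the first block $\mathcal F_1(z)$ of (5). Therefore
$$\begin{aligned}64N=g(p^c)\ge\psi(p^c)&\ge\psi(p)+\mathcal F_1(z)^T(\pi^c-\pi)\\&=g(p)-z^T\mathcal F(z)+\mathcal F_1(z)^T\pi^c\\&\ge g(p)-2-40N .\end{aligned}$$
Thus $g(p)\le128N$.

The new pair corresponds to the midpoint of $2v$ and $p$. By convexity, its gap is at most $(256N+128N)/2=192N$, which is $3/4$ of the old gap.

Since $v\ge\mathbf 1$ and $X(p),S(p)\ge-\frac18\mathbf 1$, all entries of the new pair are at least $1/4$. The two entries with index $i$ have sum $v_i+p_i/2\ge9$, so one of them is at least $4$. Their product is at least $1>192N/(256N)$. Hence the new pair is centered. $\diamond$

We can now prove the accuracy claims. The initial gap is $N\rho\sigma$, so Lemma 4 gives the number of phases in Theorem 3.

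The point $(x^*,0)$ is feasible for (3). Its slacks are $s^*=Mx^*+q$ and $\tau^*\ge\rho\sigma$, because $r\ge0$ and $x^*\le\rho\mathbf 1$. For the final pair, monotonicity gives
$$0\le(x-x^*)^T(s-s^*)+\theta(\tau-\tau^*)\le\delta-\theta\tau^* .$$
So $\theta\le\delta/(\rho\sigma)$. Since $Mx+q=s-\theta r$ and $0\le r\le2\sigma\mathbf 1$, the first two inequalities of (2) follow. For the third, $\tau-\tau^*=r^T(x^*-x)$ gives
$$(x-x^*)^T(Mx+q)=(x-x^*)^Ts+\theta(\tau-\tau^*)\le x^Ts+\theta\tau\le\delta. \tag{12}$$

For NNLS, $Mx+q$ is the gradient of the convex function $\|Ax-b\|_2^2$. Hence (12) implies (1). The operation counts are given in Section 3.4.

### 3.3 How large is $\ell$?

For NNLS we have $\sigma\le2\|A\|_2(\rho\sqrt d\,\|A\|_2+\|b\|_2)$, so the number of phases is $O(\ell)$.

The vector $Ax_{opt}$ is the projection of $b$ onto a convex cone, and so $\|Ax_{opt}\|_2\le\|b\|_2$. Take $\delta=\epsilon\|b\|_2^2$ with $\epsilon\in(0,1]$. If $A$ has full column rank, then $\rho=\|b\|_2/\sigma_{\min}(A)$ is valid, and $\ell$ is logarithmic in $d/\epsilon$ and in the condition number. If $A$ is entrywise nonnegative, scale its columns to unit length. Then $\rho=\|b\|_2$ is valid and $\ell=O(\log(2d/\epsilon))$, whatever the conditioning.

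The relative error guarantee of [2] is also available whenever the optimal value $f^*$ is positive. By (12), the current gap always bounds the current error. Stop when the gap is at most $\frac\epsilon2\|Ax-b\|_2^2$. Then $\|Ax-b\|_2^2\le(1+\epsilon)f^*$, and Theorem 1 bounds the cost with $\delta=\epsilon f^*/2$.

### 3.4 Running time analysis

Evaluating $\mathcal F$, or multiplying by its linear part or the transpose, requires $O(1)$ systems in $I+\hat M$ or $I+\hat M^T$. By Lemmas 2 and 4, a phase therefore consists of $O(\sqrt d\log^5d)$ such systems and $O(d^2\log^8d)$ other operations. This reduction is deterministic and can use any exact linear solver.

Both matrices satisfy the hypothesis of Lemma 3. A product with either costs one product with $M$ or $M^T$ and $O(d)$ operations. In expectation, a phase thus uses
$$O(d)+O(\sqrt d\log^5d)\cdot O(\sqrt d)=O(d\log^5d)$$
products with $M$ and $M^T$, and $O(d^2\log^8d)$ further operations. For NNLS, a product with $M$ is one product with $A$ and one with $A^T$. This completes the proofs of Theorems 3 and 1. $\diamond$

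## 4 Sparse problems, dense problems and linear programs

This section proves the three parts of Theorem 2.

### 4.1 Tall sparse matrices

We reduce the number of rows by sampling, which keeps them sparse. We then recover high accuracy as in the iterative Hessian sketch [25]. Put
$$\lambda=\frac{\delta}{2d\rho^2},\qquad f(x)=\|Ax-b\|_2^2+\lambda\|x\|_2^2,\qquad Q_\lambda=A^TA+\lambda I .$$
The added term is at most $\delta/2$ at $x_{opt}$. It therefore suffices to minimize $f$ over $x\ge0$ to within $\delta/2$.

**Sampling.** We use the standard leverage score bound [5], applied to $A$ stacked on $\sqrt\lambda I$. The scores $A_{(i)}Q_\lambda^{-1}A_{(i)}^T$ sum to at most $d$. Keep row $i$ independently with probability
$$p_i\ge\min\{1,\ c_o\log(d/\beta)\,A_{(i)}Q_\lambda^{-1}A_{(i)}^T\},$$
where $c_o$ is an absolute constant, and divide it by $\sqrt{p_i}$. With probability $1-\beta$, the sampled matrix $\tilde A$ satisfies
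$$\tfrac12Q_\lambda\preceq\tilde Q:=\tilde A^T\tilde A+\lambda I\preceq\tfrac32Q_\lambda. \tag{13}$$

We estimate the scores by halving the regularization, as in [12]. Start at the first value $2^j\lambda\ge\|A\|_F^2$ with $j\ge0$. There the empty sample satisfies (13), and $j=O(\ell)$.

Suppose $\tilde Q=U^TU$ satisfies (13) at one value, where $U$ stacks the sample on a multiple of $I$. The numbers $\|U\tilde Q^{-1}A_{(i)}^T\|_2^2$ are within constant factors of the scores at the next value. A Johnson–Lindenstrauss projection estimates all of them using $O(\log(n/\beta))$ systems in $\tilde Q$ and as many products with $A$. Each system costs $\tilde O(\zeta d^2)$ by conjugate gradients.

Take $\beta$ to be a small multiple of $1/\ell$. With probability $0.95$ we obtain (13) at $\lambda$, with $\tilde O(d)$ rows, in $\tilde O((\operatorname{nnz}(A)+\zeta d^2)\ell)$ operations.

**Refinement.** Start from $x_0=0$. Let $x_{t+1}\ge0$ minimize, to within $\delta/12$, the model
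$$f_t(x)=f(x_t)+\nabla f(x_t)^T(x-x_t)+2(x-x_t)^T\tilde Q(x-x_t).$$
By (13),
$$f(x)\le f_t(x)\le f(x)+2(x-x_t)^TQ_\lambda(x-x_t).$$
Let $x_\lambda$ minimize $f$ over $x\ge0$, and put $\Delta=x_\lambda-x_t$. Since $f$ is quadratic,
$$f(x_t+\Delta/3)=\tfrac23f(x_t)+\tfrac13f(x_\lambda)-\tfrac29\Delta^TQ_\lambda\Delta .$$
Evaluating the upper bound on $f_t$ at this point yields
$$f(x_{t+1})-f(x_\lambda)\le\tfrac23\big(f(x_t)-f(x_\lambda)\big)+\delta/12 .$$
So $O(\ell)$ iterations suffice, and $f(x_t)\le\|b\|_2^2+\delta$ throughout.

The minimizer of $f_t$ over $x\ge0$ satisfies $\lambda\|x\|_2^2\le f_t(x)\le f(x_t)$. Theorem 3 therefore applies to $f_t$ with the bound $\sqrt{(\|b\|_2^2+\delta)/\lambda}$, and takes $O(\ell)$ phases. A product with $\tilde Q$ costs $\tilde O(\zeta d)$. Each iteration thus has expected cost $\tilde O(\operatorname{nnz}(A)+\zeta d^2\ell)$. Markov's inequality, applied to the total, proves part (i). $\diamond$

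### 4.2 Dense matrices with many right-hand sides

Lotti and Romani [20] proved that for every $\eta>0$ there is an integer $c\ge2$ such that a $d\times d$ matrix can be multiplied by a $d\times d^c$ matrix in $O(d^{c+1+\eta})$ operations. In a large batch, a dense product thus costs $O(d^{1+\eta})$ per vector.

Form $A^TA$ once, in $O(nd^2)=O(nR)$ operations. Divide the right-hand sides into batches of $d^c$, padding the last batch. The vectors $A^Tb$ of one batch are obtained from $\lceil n/d\rceil$ rectangular products.

Run KrylovNNLS on all problems of a batch in lockstep. In each round, every unfinished run proceeds until it requests a product with $A^TA$. One rectangular multiplication answers all the requests. The runs have different diagonal scalings, but they apply these outside the shared product.

Each run makes $\tilde O(d)$ requests per phase and $O(d)$ per draw in Lemma 3. Its number of draws is dominated by a sum of $O(\ell)$ independent geometric variables of mean two. The expected maximum over the batch is $O(\ell+\log d)$. So the expected number of rounds is $\tilde O(d\ell)$, at a cost of $O(d^{1+\eta})$ per problem and round. Adding the $\tilde O(d^2\ell)$ operations that each run performs on its own proves part (ii). $\diamond$

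For example, the bounds of [18] allow $c=3$ with $\eta=0.2$.

### 4.3 Linear and quadratic programs

Let $f$ be the objective, and let $y\ge0$ be the multipliers of $Ax\ge b$. The optimality conditions form a monotone LCP in $(x,y)$ with
$$M=\begin{pmatrix}Q&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$
Apply Theorem 3 in dimension $n+d$ with accuracy $\delta'=\delta/(2d+1)$. The first inequality of (2) gives $Ax\ge b-\delta\mathbf 1$.

Let $x^*$ be the primal part of the assumed optimal pair. By convexity and the first two inequalities of (2),
$$\begin{aligned}f(x)-f(x^*)&\le(\nabla f(x)-A^Ty)^T(x-x^*)+y^T(Ax-b)-y^T(Ax^*-b)\\&\le\delta'+\frac{2\delta'}\rho\|x^*\|_1\le\delta .\end{aligned}$$
A product with $M$ or $M^T$ costs $O(n+d+\operatorname{nnz}(A)+\operatorname{nnz}(Q))$, and $\sigma\le(n+d+1)\rho^2$. This proves part (iii). $\diamond$

## 5 Conclusions

NNLS, linear programming and convex quadratic programming can be solved within logarithmic factors of the worst-case cost of conjugate gradients on a system of the same dimension and sparsity. The reason is that one fixed linear system suffices to reduce the gap by a constant factor.

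The results are bounds on arithmetic operations, and we have not implemented the algorithm. The logarithmic factors are large, and the factorization in Lemma 3 should not be expected to be stable in floating point. The main remaining question is whether the reduction of Section 3.4 can be combined with finite-precision Krylov solvers such as [24] to improve the bit complexity of sparse linear programming.
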